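# Clustering with Subset Queries: Optimal Query Complexity in Two Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of a hidden clustering of $n$ items from subset queries, each of which returns the number of clusters that meet a chosen set. Recovery requires $\Omega(n)$ queries. The known algorithm attaining this bound uses $O(\log k)$ rounds of adaptivity, where $k$ is the number of clusters, while the best published two-round algorithm for arbitrary clusterings makes $O(n\log k)$ queries. The trade-off between rounds and queries was left open. We show that there is no trade-off beyond the second round. Our algorithm uses two rounds, runs in polynomial time, is always correct, and makes $O(n)$ queries in expectation and with probability $1-\exp(-n^{\Omega(1)})$. It needs no knowledge of the number or sizes of the clusters. Its main ingredient is a pooled test on a square array of items, which certifies for all columns at once that subset queries act as additive measurements. We also give a deterministic polynomial-time algorithm that makes $O(n)$ queries in five rounds.

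## 1 Introduction

In query-based clustering, a learner recovers an unknown partition of $n$ items into $k$ clusters by asking an oracle about chosen items. The model describes supervised clustering and crowdsourced entity resolution, where annotators can compare items even when they cannot name the classes [1, 13, 16].

**Pair versus subset queries.** A pair query asks whether two items share a cluster. Recovery takes $\Theta(nk)$ adaptive or $\Theta(n^2)$ non-adaptive pair queries [2, 13, 16]. A *subset query*, also called a rank query, returns the number of clusters that meet an arbitrary set. A counting argument shows that $\Omega(n)$ subset queries are necessary, and Chakrabarty and Liao [7] gave an algorithm that makes $O(n)$.

**Round complexity.** When answers are slow to arrive, the learner should submit its queries in a few batches, called rounds. The algorithm of [7] repeatedly merges sets of cluster representatives and takes $O(\log k)$ rounds (see [3]). Black, Lee, Mazumdar and Saha [2] gave algorithms with one and two rounds, whose query counts are superlinear when $k$ grows. They left open how queries trade against rounds between these extremes [2, Section 1.3]. In particular, no constant number of rounds was known to suffice for $O(n)$ queries.

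**Coin weighing.** A clustering can carry about $n\log k$ bits, so a linear algorithm must extract many bits from a typical answer. Coin weighing does this: $O(s/\log s)$ additive measurements determine a subset of $s$ items [5, 11]. Subset queries are additive only on sets whose items lie in distinct clusters. Moreover, an item whose cluster holds a fraction $p$ of the data should be handled in such a set of size $p^{-\Theta(1)}$. An unbalanced clustering can involve about $\log\log n$ of these scales at once. The usual way of removing duplicates costs $n$ queries per scale, and this is the cost we have to avoid.

**Contributions.** We prove that the randomized query complexity is $\Theta(n)$ for every number of rounds $r\ge2$. The first round of our algorithm finds the scale of most items and places them in certified duplicate-free sets, at a cost that decreases geometrically across scales. The second round identifies the clusters. We also prove that the deterministic query complexity is $\Theta(n)$ for every $r\ge5$.

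| Reference | Rounds | Queries | Type |
|---|---|---|---|
| [7] | $O(\log k)$ | $O(n)$ | deterministic |
| [2] | 1 | $O(n\log k\,(\log k+\log\log n)^2)$ | randomized |
| [2] | 2 | $O(n\log k)$ | deterministic |
| [2] | 2 | $O(n\log\log k)$ | randomized, balanced clusters only |
| Theorem 1 | **2** | $\boldsymbol{O(n)}$ | randomized, zero error |
| Theorem 2(a) | **5** | $\boldsymbol{O(n)}$ | deterministic |
| Theorem 2(b) | 2 | $O(n\log\log k)$ | deterministic |

**Related works.** Black, Mazumdar and Saha [3] determine the deterministic round trade-off for pair queries and treat subset queries of bounded size. Chakrabarty, Dudeja and Saulpic [6] give randomized constant-round algorithms in these models. The subset-query bounds in both papers hide logarithmic factors, so they do not decide when $O(n)$ is attainable.

The closest works are [2] and [7]. From [7] we take the observation that subset queries on two duplicate-free sets simulate additive queries on a matching, a problem studied by Grebinski and Kucherov [10]. Finding a basis by querying prefixes is a standard device in parallel matroid algorithms. Pooled testing goes back to Dorfman [8], and square arrays were used for it by Phatarfod and Sudbury [15]. Our array test has a different purpose: it certifies that other queries can be decoded. The union bound over random pools in our deterministic algorithm follows the method of Erdős and Rényi [9].

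## 2 Clustering with Subset Queries

**Setting.** A set $U$ of $n$ items is partitioned into unknown clusters. A query $S\subseteq U$, of any size, returns the number $f(S)$ of clusters that meet $S$. An $r$-round algorithm submits $r$ batches of queries, each depending only on its coins and on the answers to earlier batches. It must output the partition. Logarithms are to base two, and all implied constants are absolute.

An item is *covered* by a set $H$ if its cluster meets $H$. We write
$$f(S\mid H):=f(S\cup H)-f(H)$$
for the number of clusters that meet $S$ and miss $H$. A set $S$ is *independent* if $f(S)=|S|$. A *basis* of $B$ is an independent subset of $B$ that covers every item of $B$.

If $B$ is ordered, let $I(B)$ be the set of items that come first in their cluster within $B$. This is a basis of $B$. Querying the $|B|$ prefixes of $B$ reveals it, because its items are exactly those at which the answer increases.

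**Blocks.** Given an order on $U$, let
$$g_i:=2^{2^i},\qquad i\ge0,$$
so that $g_{i+1}=g_i^2$. Cut $U$ into consecutive intervals of length $g_i$, the last of which may be shorter. These intervals are the *$i$-blocks*. Each $(i+1)$-block is a union of at most $g_i$ many $i$-blocks. When $g_i\le n$, there are at most $2n/g_i$ many $i$-blocks.

**Known tools.** We use two classical results. The first is due to Lindström [11] and to Cantor and Mills [5]; see also [4].

**Fact 1 (Coin weighing).** *There is a constant $c_0$ such that every set $S$ of $s\ge1$ items has a family $\mathcal D(S)$ of at most*
$$\kappa(s):=\frac{c_0\,s}{\log(2s)}$$
*subsets for which the numbers $|T\cap X|$, $T\in\mathcal D(S)$, determine any $X\subseteq S$. The family can be constructed, and $X$ recovered, in time polynomial in $s$.*

The function $\kappa$ is non-decreasing on the positive integers. The second result is the martingale inequality for permutations [12, 14].

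**Fact 2 (Concentration).** *Let $\varphi$ be a function of a uniformly random order of $n$ items that changes by at most $c$ when two items are exchanged. For every $\lambda>0$,*
$$\mathbb P(\varphi\ge\mathbb E\varphi+\lambda)\le\exp\big(-\lambda^2/(2nc^2)\big).$$

## 3 Algorithms: Pooled Tests + Coin Weighing

Both algorithms first prepare independent sets. In their last round, they link items of these sets to representatives of their clusters. They output the connected components of the links.

### 3.1 Linking Independent Sets

Let $S$ and $I$ be known independent sets, which may overlap. For $T\subseteq S$ and $J\subseteq I$, inclusion–exclusion on the clusters gives
$$|T|+|J|-f(T\cup J)=|\{y\in T: y\text{ is covered by }J\}|. \tag{1}$$
Number the items of $I$ from $1$ to $|I|$, and let $J_b$ contain those whose $b$th binary digit is one. The routine $\mathrm{Link}(S,I)$ queries $T\cup J_b$ for every $T\in\mathcal D(S)$ and every digit $b$. It then links each $y\in S$ to the item of $I$ in its cluster, if there is one. It does nothing when $S$ is empty.

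### 3.2 The Two-Round Algorithm

Order $U$ uniformly at random, and let $L$ be the least $i\ge0$ with $g_i^8\ge n$.

**Heads.** For $0\le i\le L$, a *segment* of level $i$ is an $(i+4)$-block. Its *head* is its first $(i+3)$-block. Thus a full segment has $g_i^{16}$ items and a full head has $g_i^8$. Let $H_i(y)$ be the head of the level-$i$ segment containing $y$. Then
$$H_L(y)=U,\qquad |H_{i+1}(y)|\le g_i^{16}.$$
For $i<L$, an item $y$ is *active at level $i$* if it is covered by $H_{i+1}(y)$ and not by $H_i(y)$. The cluster of such an item can be named with $O(\log g_i)$ bits.

**Array tests.** For $i<L$, a *grid* of level $i$ is an $(i+1)$-block. Its *rows* are its $i$-blocks. Its $j$th *column* consists of the $j$th item of each row that has one. All items of a grid $G$ have the same heads at levels $i$ and $i+1$, which we denote by $H$ and $H'$. We call $G$ *clean* if
$$f(G\mid H)=\sum_{\text{rows }R\text{ of }G}f(R\mid H), \tag{2}$$
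and *dirty* otherwise. This test takes $O(g_i)$ queries for $g_i^2$ items. We will see that in a clean grid, coin weighing finds the active items of every column.

> **Algorithm 1.**
>
> *Round 1.*
> 1. Query all prefixes of every head of levels $0,\dots,L$.
> 2. For every grid $G$ of levels $0,\dots,L-1$, query $H$, $H\cup G$, and $H\cup R$ for each row $R$.
> 3. For every such grid, query $H\cup H'$. For each column $S$ and each $T\in\mathcal D(S)$, query $H\cup T$ and $H\cup H'\cup T$.
>
> *Between the rounds.* Compute the bases of the heads, the clean grids, and the active items of the clean grids. If an item is found active at one or more levels, *assign* it to the highest of them.
>
> *Round 2.*
>
> 4. For every item $y$, run $\mathrm{Link}(\{y\},I(H_0(y)))$.
> 5. For every head $H$ of level $i<L$, run $\mathrm{Link}(I(H),I(H'))$, where $H'=H_{i+1}(y)$ for $y\in H$.
> 6. For every column of a clean level-$i$ grid, run $\mathrm{Link}(S^*,I(H'))$, where $S^*$ consists of the items of the column assigned to level $i$.
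> 7. For every dirty grid and each of its items $y$, run $\mathrm{Link}(\{y\},I(H'))$.

### 3.3 The Deterministic Algorithm

For a fixed order, an adversary can make the grids dirty. We therefore use a different preparation, which finds a basis of every block.

Fix any order, and let $\Lambda$ be the least $i$ with $g_i\ge n$. Let $F_i$ be the union of $I(B)$ over all $i$-blocks $B$, and set $F_{-1}:=U$. Then
$$U=F_{-1}\supseteq F_0\supseteq\dots\supseteq F_\Lambda=I(U).$$
We compute sets $A_i$, close to $F_i$, that meet every $i$-block in a basis of that block.

Assume $n>2^{16}$, since otherwise prefix queries find all $F_i$ with at most $5n$ queries. Let $i^*$ be the least $i\ge4$ with $g_i>(\log n)^{1/4}$. Then $g_{i^*}\le\max\{2^{16},\sqrt{\log n}\}<n$. Level $i$ is *middle* if $4\le i<i^*$, and *high* if $i^*<i\le\Lambda$.

**Profiles and sketches.** The *profile* of an $i$-block $B$ is the list
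$$s_j(B):=|(F_{j-1}\setminus F_j)\cap B|,\qquad 0\le j\le i.$$
For $j\ge0$, the number $|F_j\cap B|$ is the sum of $f$ over the $j$-blocks in $B$. Hence one query per block reveals all profiles. Let $\mathcal P(B)$ be the family of partitions of $B$ with the observed profile. Lemma 4 below provides a short list of queries, the *sketch* of $B$, that determines $I(B)$ approximately within this family.

> **Algorithm 2.**
>
> *Round 1.* Query every block of levels $0,\dots,i^*$. For $i\in\{0,1,2,3,i^*\}$, find $A_i:=F_i$ by prefix queries.
>
> *Round 2.* For every high level $i$ and every $i^*$-block $B$, let $W$ be the part of the enclosing $i$-block that precedes $B$. Query $W$ and $W\cup T$ for all $T\in\mathcal D(I(B))$, and recover $A_i:=F_i$.
>
> For every block $B$ of a middle level, query its sketch. Choose a member of $\mathcal P(B)$ that agrees with the answers, and let $\widehat I(B)$ be the set of first items of its clusters.
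>
> *Round 3.* Cut every block $B$ of a middle level $i$ into $(i-4)$-blocks. For each such piece $R$, let $W$ be the part of $B$ that precedes it, and test whether
> $$f(\widehat I(B)\cap R\mid W)=|\widehat I(B)\cap R|=f(R\mid W). \tag{3}$$
> If so, set $A_i\cap R:=\widehat I(B)\cap R$.
>
> *Round 4.* For every piece $R$ that failed, query the union of $W$ with each prefix of $R$, and set $A_i\cap R:=F_i\cap R$.
>
> *Round 5.* For every item $y$, with $0$-block $B$, run $\mathrm{Link}(\{y\},A_0\cap B)$. For every $i<\Lambda$ and every $i$-block $B$, with enclosing $(i+1)$-block $B'$, run
> $$\mathrm{Link}\big((A_i\setminus A_{i+1})\cap B,\ A_{i+1}\cap B'\big).$$

## 4 Main Results: Queries and Rounds

**Linking cost.** Linking takes a constant number of queries per item as soon as $|S|$ is at least a fixed power of $|I|$.

**Lemma 1.** *For independent sets $S$ and $I$, the answers to the queries of $\mathrm{Link}(S,I)$ determine, for each $y\in S$, the item of $I$ in its cluster, or that none exists. If $|I|\le g_i^{16}$, the number of queries is*
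$$O\big(|S|+\sqrt{g_i}\log g_i\big),$$
*and it is $O(\log g_i)$ when $|S|=1$.*

**Two rounds.** The next lemma states what the array test certifies. It holds for every order of the items.

**Lemma 2.** *A grid is clean if and only if no cluster that misses $H$ meets two of its rows. In a clean grid, the active items of each column $S$ form an independent set $S^{\rm act}$, and for every $T\subseteq S$,*
$$|T\cap S^{\rm act}|=f(T\mid H)-f(T\mid H\cup H'). \tag{4}$$

Randomness is needed only to make dirty grids rare.

**Lemma 3.** *Let $Z_i$ be the number of dirty grids of level $i<L$. There is a constant $C$ such that, for every partition,*
$$\mathbb E Z_i\le\frac{Cn}{g_i^3},\qquad \mathbb P\Big(Z_i>\frac{Cn}{g_i^3}\Big)\le(n+1)\exp\big(-n^{1/18}/8\big).$$

**Theorem 1 (Two rounds).** *For every partition of $n$ items, Algorithm 1 uses two rounds, runs in polynomial time, and always returns the correct partition. It makes $O(n)$ queries in expectation, and $O(n)$ queries with probability $1-\exp(-n^{\Omega(1)})$.*

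*Proof overview.* In the first round, level $i$ spends $O(n/\log g_i)=O(n2^{-i})$ queries on grids. In the second round, each item is assigned to at most one level, where Lemma 1 charges it $O(1)$ queries. By Lemma 3, the dirty grids of level $i$ add $O(n\log g_i/g_i)$ queries. For correctness, consider the highest level whose head fails to cover an item. The item is linked to the head of the next level, and the links between heads lead from there to $I(U)$. The full proof is in Appendix D.

The numbers $Z_i$ are known after the first round. Stopping when they are too large gives a variant that makes $O(n)$ queries in the worst case and reports failure with probability $\exp(-n^{\Omega(1)})$.

**Deterministic algorithms.** For a partition $\Pi$ of an ordered set, let $I_\Pi$ be the set of first items of its clusters. The following lemma supplies the sketches.

**Lemma 4.** *Let $i\ge4$ and $m=g_i$. Let $\mathcal P$ be a non-empty family of partitions of an ordered set of at most $m$ items. There is a list of*
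$$1+\Big\lfloor\frac{16\log|\mathcal P|}{\log m}\Big\rfloor$$
*queries such that any $\Pi,\Pi'\in\mathcal P$ with the same answers satisfy $|I_\Pi\,\triangle\,I_{\Pi'}|<4m^{7/8}$.*

**Theorem 2 (Deterministic recovery).**

*(a) Algorithm 2 recovers every partition of $n$ items in polynomial time, with $O(n)$ queries and at most five rounds.*

*(b) Given an upper bound $k\ge4$ on the number of clusters, a deterministic polynomial-time algorithm recovers the partition with $O(n\log\log k)$ queries in two rounds.*

*Proof overview.* An item of $F_{j-1}\setminus F_j$ is described by a pointer of $2^j$ bits. It therefore contributes $O(2^{j-i})$ queries to the sketch at level $i\ge j$, and $O(1)$ over all levels. The sketches make so few errors that rounds 3 and 4 can locate and repair them cheaply. Since the resulting bases are nearly nested, the last round links $O(n)$ items in total. Part (b) finds the bases directly by prefix queries. The full proof is in Appendix F.

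For completeness, we record a routine entropy bound showing that the number of rounds in Theorem 1 cannot be reduced.

**Proposition 1.** *Let $k$ be sufficiently large and $n\ge k$. A one-round algorithm that recovers every partition with at most $k$ clusters with probability at least $2/3$ makes $\Omega(n\log\log k)$ queries in the worst case.*

### Conclusions

Two rounds suffice to recover an arbitrary clustering with the optimal number of subset queries, up to a constant factor, and five rounds suffice without randomness. We have not optimized the constants. Our queries can contain up to $n$ items, whereas those of [7] have size $O(k)$. We do not know whether a deterministic algorithm can make $O(n)$ queries in two, three or four rounds.

## A Proof of Lemma 1

Let $X_b$ be the set of items of $S$ covered by $J_b$. By (1), the answers give $|T\cap X_b|$ for all $T\in\mathcal D(S)$, so Fact 1 recovers $X_b$. Since $I$ is independent, each $y\in S$ has at most one partner in $I$. The indicators of $y\in X_b$ are the binary digits of the partner's number. They all vanish exactly when there is no partner.

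Write $g=g_i$. There are $\lceil\log(|I|+1)\rceil\le17\log g$ digits, so the number of queries is at most $17\kappa(|S|)\log g$. For $|S|=1$, this is $O(\log g)$. If $|S|\ge\sqrt g$, then $\log(2|S|)\ge\frac12\log g$, and the count is at most $34c_0|S|$. If $|S|<\sqrt g$, it is at most $17c_0\sqrt g\log g$. ∎

## B Proof of Lemma 2

Consider a cluster that meets $G$ and misses $H$. It contributes one to the left side of (2). To the right side, it contributes the number of rows that it meets. Other clusters contribute to neither side. This proves the first statement.

Let $S$ be a column of a clean grid. Its items lie in distinct rows, so those not covered by $H$ lie in distinct clusters. In particular, $S^{\rm act}$ is independent. It also follows that, for $T\subseteq S$,
$$f(T\mid H)=|\{y\in T:y\text{ is not covered by }H\}|,$$
$$f(T\mid H\cup H')=|\{y\in T:y\text{ is covered by neither }H\text{ nor }H'\}|.$$
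Subtracting gives (4). ∎

## C Proof of Lemma 3

Write $g=g_i$. Since $i<L$, we have $g^8<n$. Call a cluster *heavy* if it has more than $n/g^6$ items, and *light* otherwise. There are fewer than $g^6$ heavy clusters.

Call a level-$i$ segment *bad* if its head has the full length $g^8$ and misses some heavy cluster. Let $Y$ be the number of bad segments. Also define
$$X:=\sum_{\text{level-}i\text{ grids }G}\ \sum_{\text{light clusters }Q}\max\{|Q\cap G|-1,\,0\}.$$

Consider a dirty grid whose segment is not bad. The head of this segment has full length, since a shorter head is the whole segment and covers the grid. Hence the head meets every heavy cluster. By Lemma 2, some light cluster has two items in the grid, so the grid contributes at least one to $X$. A segment contains at most $g^{14}$ grids. Therefore
$$Z_i\le X+g^{14}Y. \tag{5}$$

**Expectations.** The variable $X$ is at most the number of pairs of positions that share a grid and hold items of the same light cluster. At most $ng^2/2$ pairs of positions share a grid. Given that the first position holds an item of a light cluster $Q$, the second holds an item of $Q$ with probability $(|Q|-1)/(n-1)\le g^{-6}$. Thus
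$$\mathbb EX\le\frac{n}{2g^4}.$$

A full head is a uniformly random set of $g^8$ items. It misses a given heavy cluster with probability at most $(1-g^{-6})^{g^8}\le e^{-g^2}$. There are at most $n/g^8$ full heads, so
$$\mathbb EY\le\frac n{g^8}\,g^6e^{-g^2}\le ne^{-g^2}.$$
With $C_1:=\sup_{x\ge2}x^{17}e^{-x^2}<\infty$, we obtain
$$\mathbb EX+g^{14}\,\mathbb EY\le(C_1+1)\frac n{g^3}. \tag{6}$$

**Deviations.** Exchanging two items affects at most two grids and changes the contribution of each to $X$ by at most one. It also affects at most two heads. Hence Fact 2 applies to both $X$ and $Y$ with $c=2$. Since $g^6<n^{3/4}$,
$$\mathbb P\Big(X\ge\mathbb EX+\frac n{g^3}\Big)\le\exp\Big(-\frac n{8g^6}\Big)\le\exp\big(-n^{1/4}/8\big).$$
If $g\le n^{1/36}$, then
$$\mathbb P\Big(Y\ge\mathbb EY+\frac n{g^{17}}\Big)\le\exp\Big(-\frac n{8g^{34}}\Big)\le\exp\big(-n^{1/18}/8\big).$$
If $g>n^{1/36}$, the same probability is at most
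$$\mathbb P(Y\ge1)\le\mathbb EY\le n\exp(-n^{1/18}).$$
Together with (5) and (6), these bounds prove the lemma with $C=C_1+3$. ∎

## D Proof of Theorem 1

The queries of round 1 depend only on the random order. Step 1 gives the basis of every head, and step 2 decides which grids are clean. By (4) and Fact 1, step 3 gives the active items of every clean grid. Each set $S^*$ in step 6 is a subset of some $S^{\rm act}$, so it is independent by Lemma 2. Thus all arguments of Link are independent sets known before round 2. All computations take polynomial time.

**Correctness.** By Lemma 1, every link joins items of the same cluster. It suffices to show that each item $y$ is connected to the representative of its cluster in $I(U)$.

Let $\ell$ be the largest $i$ such that $H_i(y)$ does not cover $y$, and set $\ell=-1$ if there is none. Since $H_L(y)=U$, we have $\ell<L$. For $\ell<j\le L$, let $y_j$ be the item of $I(H_j(y))$ in the cluster of $y$. We claim that $y$ is linked to $y_{\ell+1}$.

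- If $\ell=-1$, step 4 makes this link.
- If $\ell\ge0$ and the level-$\ell$ grid of $y$ is dirty, step 7 makes it.
- If $\ell\ge0$ and that grid is clean, then $y$ is found active at level $\ell$. By the maximality of $\ell$, it is active at no higher level. It is therefore assigned to level $\ell$, and step 6 makes the link.

For $\ell<j<L$, the head $H_j(y)$ lies in the level-$j$ segment of $y$, and hence in its level-$(j+1)$ segment. Step 5 therefore runs $\mathrm{Link}(I(H_j(y)),I(H_{j+1}(y)))$, which links $y_j$ to $y_{j+1}$. So $y$ is connected to $y_L\in I(U)$.

**Cost of round 1.** There are at most $n/g_i^{16}+1$ heads of level $i<L$, with total size at most $n/g_i^8+g_i^8$. The terms $g_i^8$ at least double with $i$ and are less than $n$ for $i<L$. Hence
$$\sum_{i<L}\Big(\frac n{g_i^8}+g_i^8\Big)=O(n). \tag{7}$$
The single head of level $L$ has size $n$, so step 1 makes $O(n)$ queries.

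Level $i$ has at most $2n/g_i^2$ grids. For each of them, steps 2 and 3 make at most
$$g_i+3+2g_i\kappa(g_i)=O(g_i^2\,2^{-i})$$
queries. Their total cost is $O(\sum_i n2^{-i})=O(n)$.

**Cost of round 2.** Step 4 makes $O(n)$ queries, because level-$0$ heads have at most $256$ items. In steps 5–7, every call at level $i$ has $|I(H')|\le g_i^{16}$, so Lemma 1 applies.

Step 5 costs $O(g_i^8)$ per level-$i$ head, which is $O(n)$ in total by (7).

The sets $S^*$ of step 6 are pairwise disjoint, also across levels. Level $i$ has at most $2n/g_i$ columns. Hence step 6 costs
$$O\Big(n+\sum_{i<L}\frac n{g_i}\sqrt{g_i}\log g_i\Big)=O(n).$$

Step 7 costs $O(\sum_{i<L}Z_i\,g_i^2\log g_i)$. By Lemma 3, this is
$$O\Big(n\sum_{i\ge0}\frac{\log g_i}{g_i}\Big)=O(n)$$
in expectation, and also with probability at least $1-L(n+1)\exp(-n^{1/18}/8)$. Since $L=O(\log\log n)$, the theorem follows. ∎

## E Proof of Lemma 4

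Let $u:=m^{1/8}\ge4$. Let $T$ contain each item independently with probability $p:=1/u$, and write $f_\Pi(T)$ for the answer under a partition $\Pi$. We first prove that
$$|I_\Pi\setminus I_{\Pi'}|\ge\frac{2m}u\quad\Longrightarrow\quad\mathbb P\big(f_\Pi(T)=f_{\Pi'}(T)\big)\le\frac1u. \tag{8}$$

**Disjoint witnesses.** Let $Q(y)$ be the $\Pi$-cluster of $y$, and define
$$Y_0:=\{y\in I_\Pi\setminus I_{\Pi'}:|Q(y)|\le u\}.$$
At most $m/u$ clusters have more than $u$ items, and each contains one item of $I_\Pi$. Hence $|Y_0|\ge m/u$.

Every $y\in Y_0$ has an immediate predecessor $z(y)$ in its $\Pi'$-cluster, and the map $z$ is injective. Since $y$ is the first item of $Q(y)$, we have $z(y)\notin Q(y)$. Put
$$N(y):=Q(y)\cup\{z(y)\}.$$
An item belongs to at most one $Q(y)$ and equals at most one $z(y)$, for $y\in Y_0$. So each $N(y)$ meets at most $u+1$ of the others. Greedy selection gives $Y\subseteq Y_0$ such that the sets $N(y)$, $y\in Y$, are pairwise disjoint and
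$$|Y|\ge\frac m{u(u+2)}\ge\frac m{2u^2}.$$

**Pivotal items.** Call $y\in Y$ *pivotal* if
$$T\cap(N(y)\setminus\{y\})=\{z(y)\}.$$
These events are independent and are determined by $T\setminus Y$. Each has probability at least $p(1-p)^{u-1}\ge1/(eu)$. The number $M$ of pivotal items therefore satisfies $\mathbb EM\ge m/(6u^3)=u^5/6$. Its variance is at most its mean, so Chebyshev's inequality gives
$$\mathbb P(M<u^5/12)\le24/u^5.$$

Condition on $T\setminus Y$, and then on which non-pivotal items of $Y$ belong to $T$. The pivotal items still belong to $T$ independently with probability $p$. Including a pivotal item $y$ leaves $f_{\Pi'}(T)$ unchanged, because $z(y)\in T$. It increases $f_\Pi(T)$ by one, because no other item of $Q(y)$ is in $T$. Thus $f_\Pi(T)-f_{\Pi'}(T)$ is a constant plus a $\mathrm{Binomial}(M,p)$ variable.

For $|\theta|\le\pi$, we have $|1-p+pe^{\mathrm i\theta}|\le\exp(-2p(1-p)\theta^2/\pi^2)$. By Fourier inversion, every value of the binomial variable has probability at most
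$$\sqrt{\frac{\pi}{8Mp(1-p)}}\le\frac1{\sqrt{Mp}}.$$
Consequently,
$$\mathbb P\big(f_\Pi(T)=f_{\Pi'}(T)\big)\le\frac{24}{u^5}+\frac{\sqrt{12}}{u^2}\le\frac1u,$$
where the last step uses $u\ge4$. This proves (8).

**Union bound.** Draw $q:=1+\lfloor16\log|\mathcal P|/\log m\rfloor$ independent copies of $T$. The probability that some ordered pair in $\mathcal P$ satisfies the hypothesis of (8) and agrees on all copies is at most
$$|\mathcal P|^2m^{-q/8}<1.$$
Fix a list for which this does not happen. If $\Pi$ and $\Pi'$ agree on it, then both $I_\Pi\setminus I_{\Pi'}$ and $I_{\Pi'}\setminus I_\Pi$ have fewer than $2m/u=2m^{7/8}$ items. ∎

## F Proof of Theorem 2

We begin with part (a). Round 1 makes $5n$ prefix queries and at most $\sum_i2n/g_i=O(n)$ block queries.

**High levels.** Let $i$ be high, and let $B$ and $W$ be as in round 2. The set $F_i\cap B$ consists of the items of $I(B)$ that are not covered by $W$. Since $I(B)$ is independent,
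$$f(T\mid W)=|T\cap F_i|\qquad\text{for all }T\subseteq I(B).$$
Fact 1 therefore recovers $F_i$. Each high level costs at most
$$\frac{2n}{g_{i^*}}\big(1+\kappa(g_{i^*})\big)=O\Big(\frac n{\log g_{i^*}}\Big)=O\Big(\frac n{\log\log n}\Big)$$
queries. There are at most $\Lambda\le1+\log\log n$ high levels, so their total cost is $O(n)$.

**Sketches at the middle levels.** Let $B$ be a block of a middle level $i$. A member of $\mathcal P(B)$ can be described as follows. Give each item one of $i+2$ types, according to whether it lies in $F_i$ or in $F_{j-1}\setminus F_j$ for some $0\le j\le i$. For an item of $F_{j-1}\setminus F_j$, also name an earlier item of its cluster in its $j$-block, for which there are at most $g_j$ choices. Following these pointers leads to the first item of each cluster, so they determine the partition. Hence
$$\log|\mathcal P(B)|\le g_i\log(i+2)+\sum_{j=0}^i s_j(B)\,2^j.$$
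By Lemma 4, the sketches of level $i$ together contain at most
$$\frac{2n}{g_i}+\frac{32\,n\log(i+2)}{2^i}+16\sum_{j=0}^i2^{j-i}\,|F_{j-1}\setminus F_j|$$
queries. The first two terms sum to $O(n)$ over $i$. The sets $F_{j-1}\setminus F_j$ are disjoint, so the last term sums to at most $32n$.

**Verification and repair.** Fix a middle level $i$, and write $m=g_i$ and $\rho=g_{i-4}=m^{1/16}$. The true partition of each $i$-block $B$ belongs to $\mathcal P(B)$, so Lemma 4 gives
$$|\widehat I(B)\,\triangle\,I(B)|<4m/\rho^2. \tag{9}$$

If a piece $R$ passes (3), then $\widehat I(B)\cap R$ consists of exactly one item from each cluster that meets $R$ and misses $W$. If it fails, round 4 finds $F_i\cap R$, which has the same property. Every cluster meeting $B$ is thus represented exactly once, in the first piece that it meets. So $A_i\cap B$ is a basis of $B$.

Round 3 makes three queries per piece, which is $O(n/\rho)$ at this level. A piece on which $\widehat I(B)$ and $I(B)$ agree passes the test. By (9), fewer than $4m/\rho^2$ pieces of each block fail. Each has at most $\rho$ items, so round 4 makes at most $8n/\rho$ queries at this level. Both costs sum to $O(n)$ over the levels.

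On each piece, $A_i$ agrees with $\widehat I(B)$ or with $F_i$. Hence (9) gives $|A_i\triangle F_i|\le8n/g_{i-4}^2$. At all other levels $A_i=F_i$, and therefore
$$\sum_{i=0}^{\Lambda}|A_i\,\triangle\,F_i|=O(n). \tag{10}$$

**Linking.** All arguments of Link in round 5 are independent. For an item $y$, let $y_i$ be the item of $A_i$ that lies in both the cluster and the $i$-block of $y$. Then $y$ is linked to $y_0$. If $y_i\in A_{i+1}$, then $y_{i+1}=y_i$. Otherwise, round 5 links $y_i$ to $y_{i+1}$. The only $\Lambda$-block is $U$, so all items of a cluster are connected to the same item. Since links never join different clusters, the output is correct.

To count the queries, note that
$$|A_i\setminus A_{i+1}|\le|A_i\setminus F_i|+|F_i\setminus F_{i+1}|+|F_{i+1}\setminus A_{i+1}|.$$
By (10), these sizes sum to $O(n)$. Lemma 1 bounds the cost of round 5 by
$$O\Big(n+\sum_{i<\Lambda}|A_i\setminus A_{i+1}|+\sum_{i<\Lambda}\frac n{g_i}\sqrt{g_i}\log g_i\Big)=O(n). \tag{11}$$

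**Running time.** A block of a middle level has at most $m\le(\log n)^{1/4}$ items. It has at most $m^m$ partitions, so its sketch has at most $16m+1$ queries. Exhaustive search finds a sketch with the property in Lemma 4, and decodes it, in time $2^{O(m^2)}=n^{o(1)}$. All other steps take polynomial time by Fact 1. This proves part (a).

**Part (b).** We may assume $k\le n$. Let $\ell$ be the least index with $g_\ell^2\ge k$, so that $g_\ell<k\le n$. Keep the blocks of levels $0,\dots,\ell$, and declare $U$ to be the only block of level $\ell+1$.

In the first round, find $A_i:=F_i$ at these $\ell+2$ levels by prefix queries. This takes $(\ell+2)n=O(n\log\log k)$ queries. In the second round, perform round 5 of Algorithm 2 with $\ell+1$ in place of $\Lambda$. The basis of the top block has at most $k\le g_\ell^2$ items, so Lemma 1 still applies. The correctness argument and the bound (11) are unchanged. ∎

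## G Proof of Proposition 1

Let $N$ be the worst-case number of queries. We may assume $N\le n\log\log k$. There are $\Omega(\log\log k)$ integers $j$ with
$$(\log\log k)^2\le4^j\le\log k-1.$$
Fix one, and put $K=K_j:=2^{4^j}\le k/2$. Form a random partition by giving the items independent uniform labels from $\{1,\dots,K\}$. Each partition has probability at most $K^{K-n}\le K^{-n/2}$. By Fano's inequality, the entropy of the answers given the algorithm's coins is at least
$$\frac23\cdot\frac n2\log K-1.$$

If $|S|\le\sqrt K$, then $\mathbb E[|S|-f(S)]\le|S|^2/(2K)\le1$. If $|S|\ge K^2$, then $\mathbb E[K-f(S)]\le Ke^{-K}\le1$. A non-negative integer variable with mean at most one has entropy at most two bits, so the answer to such a query has entropy at most two. Any other answer has entropy at most $\log K=4^j$.

Let $N_j$ be the expected number of queries with size in $(\sqrt{K_j},K_j^2)$. It does not depend on the partition, because the algorithm has one round. Subadditivity of entropy gives
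$$4^jN_j+2N\ge4^jn/3-1.$$
Hence $N_j\ge n/4$ for large $k$. Since $K_j^2=\sqrt{K_{j+1}}$, the size intervals are disjoint, and $N\ge\sum_jN_j=\Omega(n\log\log k)$. ∎
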